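# Minimax estimation of the local structure of a large sparse covariance matrix below the support recovery threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The support of a sparse $p\times p$ covariance matrix whose nonzero correlations have a small size $\kappa$ cannot be recovered from fewer than about $2\kappa^{-2}\log p$ normal observations. This paper determines which local features of the matrix can be estimated from fewer. We first show that the number of nonzero entries can be estimated to small relative error with a sample size free of $p$. We then consider matrices with a bounded number of nonzero entries per row and values in a given finite set. For these we find the minimax risk of every local statistic, up to constant factors and a remainder of order $1/p$. Examples are subgraph counts, the distribution of the row sparsities and spectral moments. Each statistic has a sharp sample size threshold. For weak correlations of equal size, the threshold is given by a formula involving spanning trees and is always below the threshold for recovery. Finally, we allow arbitrary unknown values. Until the sample size reaches order $\kappa^{-2}\log p$, the data are asymptotically no more useful for estimating a Lipschitz parameter of the support than the number of nonzero entries alone.

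**Keywords** Large covariance matrix · Minimax risk · Phase transition · Poisson cluster process · Sparsity · Subgraph counts

## 1 Introduction

Methods for large covariance matrices rest on assumptions about the nonzero entries: how many there are, how evenly they are spread over the rows, and whether they form blocks. We study how many observations are needed to estimate such features.

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, where $\Sigma=(\sigma_{ij})$ has a positive diagonal. We call $Y_i=(X_{1i},\dots,X_{ni})\in\mathbb R^n$ the $i$th column, and put
$$s_{ij}=Y_i^TY_j/n,\qquad r_{ij}=s_{ij}/(s_{ii}s_{jj})^{1/2},\qquad \rho_{ij}=\sigma_{ij}/(\sigma_{ii}\sigma_{jj})^{1/2}.$$
The graph of a symmetric matrix joins $i\ne j$ when the $(i,j)$ entry is nonzero. If all nonzero correlations have size at least $\kappa$, thresholding recovers the graph of $\Sigma$ once $n\kappa^2$ is a large multiple of $\log p$; see Cai and Liu (2011) and Jiang (2013). Any feature of the graph can then be read off. Our interest is in smaller samples.

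Jiang and Loh (2012) and Jiang (2015) estimated the proportion $\omega$ of zero off-diagonal entries without recovering the graph. Under conditions on a prior, Jiang (2015) obtained the error bound $O\{(\log n/n)^{1/2}\vee p^{-1/2}\}$, which does not deteriorate as $p$ grows. Das and Dickhaus (2026) considered the same proportion for a precision matrix. Two questions remain. First, if each row has a bounded number of nonzero entries, then $1-\omega=O(1/p)$ and an additive bound of this size says nothing. Second, it is not known whether other features of the graph can be estimated as cheaply. Fan et al. (2015) found minimax rates for quadratic and row-maximum functionals when $n$ exceeds a multiple of $\log p$, and raised the problem of relative error under sparsity.

We answer the first question with a relative error bound that holds for every covariance matrix. Our main result concerns the second. For bounded row sparsity and a finite set of possible correlations, the minimax risk of any local statistic is governed by integrals involving only a fixed number of columns. This gives a constant $\beta_T$ for each statistic $T$, such that consistent estimation from $n\sim\beta\kappa^{-2}\log p$ observations is possible for $\beta>\beta_T$ and impossible for $\beta<\beta_T$. When the correlations are $0$ or $\pm\kappa$ and $\kappa\to0$, the constant is $0$ for the mean row sparsity, $1/3$ for the triangle count and $1/2$ for the second moment of the row sparsity. For the $k$th moment, where $k\ge3$ is at most the bound on the row sparsity, it is
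$$2\,\frac{\sqrt{k+1}-1}{\sqrt{k+1}+1}.$$
Support recovery needs $\beta\ge2$.

The closest work on subgraph counts is Chang et al. (2022), who used products of debiased entries in a network observed with independent edge errors. Our estimator contains such a product, multiplied by a likelihood weight. Klusowski and Wu (2018) proved lower bounds under vertex sampling by matching subgraph counts, and our priors use the same principle. Neykov et al. (2019) studied tests of exact graph properties in graphical models. The detection of a hidden matching was studied by Bai and Hsing (2005) and Jiao et al. (2025), and low-degree tests between two planted models by Skeja et al. (2026). Our lower bound must compare two priors that each plant order $p$ overlapping types of blocks among the variables, and it must hold for all estimators. We obtain it from the Poisson Fock space identity of Last and Penrose (2011), without computing a likelihood ratio.

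Section 2 treats the number of nonzero entries. Section 3 gives the minimax risk and the thresholds, and Sect. 4 evaluates them. Section 5 deals with unknown correlation values. All proofs are in the Appendix.

## 2 Estimating the sparsity to small relative error

Let $N$ be the number of nonzero entries of $\Sigma$, including the diagonal. For $0<t\le1/2$, let $\alpha$ be the probability that $|r_{ij}|\ge t$ when $\rho_{ij}=0$. With $\mathcal I(\cdot)$ the indicator function, define
$$\hat N(t)=p+\sum_{i\ne j}h(r_{ij}),\qquad h(r)=\frac{\mathcal I(|r|\ge t)-\alpha}{1-\alpha}.\tag{1}$$
This is the thresholding estimator of Jiang (2015) with the bias correction of Schweder and Spjøtvoll (1982) and Storey (2002). Put $\pi(u)=N^{-1}\#\{(i,j):0<|\rho_{ij}|<u\}$.

**Theorem 1** *There is an absolute constant $C$ such that, for every $p$, every $\Sigma$ and $nt^2\ge3$,*
$$E|\hat N(t)/N-1|\le2\pi(2t)+Ce^{-nt^2/C}.$$

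If the nonzero correlations have size at least $\kappa$, then $O\{\kappa^{-2}\log(2/\varepsilon)\}$ observations give relative error $\varepsilon$ in any dimension. If instead they have a bounded prior density, as in Jiang (2015), take $t$ to be a large multiple of $(\log n/n)^{1/2}$. Then $E|\hat N-N|=O\{(\log n/n)^{1/2}\}EN$, with no condition on the dependence in the prior.

## 3 The minimax risk of a local statistic

### 3.1 Assumptions on the covariance matrix

Fix an integer $d\ge1$ and a finite set $\mathcal A\subset[-1,1]$ containing $0$. A *pattern* of order $v$ is a symmetric $v\times v$ matrix with zero diagonal, entries in $\mathcal A$ and at most $d$ nonzero entries per row. Let $\mathcal K_v$ be the set of these patterns. Let $c(K)$ be the number of connected components of the graph of $K$, counting isolated vertices.

**Assumption 1** $\Sigma=I+\kappa A$, where $A\in\mathcal K_p$ is unknown and $\kappa\in(0,1/(8d)]$ is known.

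The bound on $\kappa$ makes every such matrix positive definite. For a tuple $\mathbf i=(i_1,\dots,i_v)$ of distinct indices, write $A[\mathbf i]=(A_{i_ai_b})_{a,b\le v}$. The density of a connected pattern $F\in\mathcal K_v$ is
$$t_F(A)=p^{-1}\#\{\mathbf i:A[\mathbf i]=F\}\in[0,d^{v-1}].$$

**Definition** A *local statistic* is a sum $T=\sum_{F\in\mathcal F}a_Ft_F$ with all $a_F\ne0$. Here $\mathcal F$ is a finite nonempty set of connected patterns of order at least two, no two of which agree up to relabelling. Its minimax risk is
$$\mathcal R(T)=\inf_{\hat T}\max_{A\in\mathcal K_p}E\{\hat T-T(A)\}^2.$$

Up to an additive constant, this covers every nonconstant average $p^{-1}\sum_i\phi(i,A)$ in which $\phi$ depends only on the unlabelled weighted neighbourhood of $i$ of some fixed radius. Indeed, Möbius inversion gives
$$\phi(i,A)=\sum_{S\ni i}\ \sum_{U:\,i\in U\subseteq S}(-1)^{|S\setminus U|}\phi(i,A[U]),$$
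and the inner sum vanishes if some vertex of $A[S]$ lies beyond that radius from $i$. Examples are $p^{-1}\operatorname{tr}A^k$ and the proportion of rows with a given number of nonzero entries.

### 3.2 An unbiased estimator and its optimality

For $K\in\mathcal K_v$, let $P_K$ and $f_K$ be the law and density on $(\mathbb R^n)^v$ of $n$ observations from $N_v(0,I+\kappa K)$. For connected $F\in\mathcal K_v$, define
$$W=\sum_{K\in\mathcal K_v}p^{c(K)}f_K,\qquad J_F=p^2\int\frac{f_F^2}{W}.\tag{2}$$
At most $d^vp^{c(K)}$ tuples carry the pattern $K$. Thus $J_F$ is the signal-to-noise ratio that $p$ copies of $F$ would have against the worst background if all tuples were observed independently. The next theorem shows that it also governs the actual experiment, in which all tuples are formed from the same $p$ columns.

**Theorem 2** *Suppose Assumption 1 holds. Let $T$ be a local statistic and $J=\min_{F\in\mathcal F}J_F$. There is a constant $C$, depending only on $T$, $\mathcal A$ and $d$, such that for all $n$, $p$ and $\kappa$,*
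$$\frac1{C(1+J)}-\frac Cp\le\mathcal R(T)\le\frac C{1+J}.$$

The upper bound uses the following estimator of $t_F$. For each $1\le a<b\le v$ and each $x\in\mathcal A\setminus\{F_{ab}\}$, set aside a separate batch of $\lceil\kappa^{-2}\rceil$ observations, with sample covariances $s_{ij}^{abx}$. Let a superscript $0$ refer to the remaining observations. Define
$$\hat t_F=\frac p{J_F^0}\sum_{\mathbf i}\xi_{\mathbf i},\qquad
\xi_{\mathbf i}=\frac{f_F^0(Y^0_{\mathbf i})}{W^0(Y^0_{\mathbf i})}\prod_{a<b}\ \prod_{x\in\mathcal A\setminus\{F_{ab}\}}\frac{\kappa^{-1}s^{abx}_{i_ai_b}-x}{F_{ab}-x}.\tag{3}$$
The product removes the bias and makes almost all pairs of summands uncorrelated. The weight in front of it minimizes the resulting variance bound.

### 3.3 Sharp thresholds

Write $\Theta_K=(I+\kappa K)^{-1}$. For a probability vector $\mu$ on $\mathcal K_v$, let $E_\mu$ denote expectation over $K\sim\mu$, and put
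$$Q_\kappa(\mu)=\frac{2\log\det\Theta_F-E_\mu\log\det\Theta_K-\log\det(2\Theta_F-E_\mu\Theta_K)}{2\kappa^2}.$$
Its limit as $\kappa\to0$ is
$$Q_0(\mu)=\frac12\sum_{a<b}\left[\{E_\mu(F_{ab}-K_{ab})\}^2+E_\mu(F_{ab}-K_{ab})^2\right].$$

**Assumption 2** As $p\to\infty$, we have $\kappa\to\kappa_0\in[0,1/(8d)]$ and $n\kappa^2/\log p\to\beta\in[0,\infty)$.

With the convention $\sup\emptyset=0$, define
$$\gamma_F(\beta)=\min_\mu\{2-E_\mu c(K)+\beta Q_{\kappa_0}(\mu)\},\qquad
\beta_F=\sup_{\mu:\,E_\mu c(K)>2}\frac{E_\mu c(K)-2}{Q_{\kappa_0}(\mu)}.\tag{4}$$

**Theorem 3** *Suppose Assumptions 1 and 2 hold. For a local statistic $T$, let $\beta_T=\max_{F\in\mathcal F}\beta_F$ and $\gamma=\min_{F\in\mathcal F}\gamma_F(\beta)$.*

(i) *If $\beta<\beta_T$, then $\liminf\mathcal R(T)>0$.*

(ii) *If $\beta>\beta_T$, then $0<\gamma\le1$ and $\mathcal R(T)\le p^{-\gamma+o(1)}$. If also $\gamma<1$, then $\mathcal R(T)=p^{-\gamma+o(1)}$.*

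(iii) *$\beta_T$ is finite, and it is zero if and only if every $F\in\mathcal F$ has order two.*

By (iii), sums of a function of single entries are the only local statistics that can be estimated consistently from $o(\kappa^{-2}\log p)$ observations.

## 4 Explicit thresholds for weak correlations

Let $F$ be connected, with $v$ vertices and $m$ edges. Take the convex hull in $\mathbb R^m$ of the indicator vectors of the spanning trees of $F$, and let $(\ell_e)$ be its point of least Euclidean norm. This is the lexicographically optimal base of Fujishige (1980). For $\beta>0$, put
$$\chi(\ell,\beta)=\max_{0\le x\le1}\{\ell x-\beta(x+x^2)/2\}=
\begin{cases}\ell-\beta,&\beta\le2\ell/3,\\ (2\ell-\beta)^2/(8\beta),&2\ell/3\le\beta\le2\ell,\\ 0,&\beta\ge2\ell.\end{cases}$$
Also let $\psi(v)=v-2$ for $2\le v\le4$, and $\psi(v)=2(\sqrt v-1)^2$ for $v\ge4$.

**Theorem 4** *Let $\mathcal A=\{0,1\}$ or $\{-1,0,1\}$, and let $\kappa_0=0$. For $\beta>0$,*
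$$\gamma_F(\beta)=1-\sum_e\chi(\ell_e,\beta).$$
*Moreover, $\beta_F\le\psi(v)/(v-1)<2$. If all $\ell_e$ are equal, as for trees and edge-transitive graphs, then $\beta_F=\psi(v)/m$.*

The number $\psi(v)/(2v)$ is the sparse mixture detection boundary of Ingster (1997) and Donoho and Jin (2004) for $p$ signals among $p^v$ independent coordinates. Table 1 lists some thresholds.

**Table 1** Thresholds given by Theorem 4

| Pattern | $\beta_F$ |
|---|---|
| Edge | $0$ |
| Triangle, or complete graph on four vertices | $1/3$ |
| Path with two edges, or cycle with four edges | $1/2$ |
| Triangle with a pendant edge | $4/(3+2\sqrt6)\approx0.506$ |
| Cycle with $k\ge4$ edges | $2(1-k^{-1/2})^2$ |
| Tree with $k\ge3$ edges | $2(\sqrt{k+1}-1)/(\sqrt{k+1}+1)$ |

In this setting the support cannot be recovered when $\beta<2$. There are $\exp\{(1/2+o(1))p\log p\}$ maximum matchings on $p$ vertices. Each gives a sample at Kullback–Leibler divergence $(\beta/4+o(1))p\log p$ from the sample under $\Sigma=I$, so Fano's inequality applies. Hence every local statistic becomes estimable strictly before the support does.

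Let $d_i$ be the number of nonzero off-diagonal entries in row $i$.

**Corollary 1** *In the setting of Theorem 4, let $\phi$ be a polynomial of degree $k$, where $1\le k\le d$. The threshold for $p^{-1}\sum_i\phi(d_i)$ is $\psi(k+1)/k$. For each $0\le j\le d$, the threshold for the proportion of rows with $d_i=j$ is $\psi(d+1)/d$.*

## 5 Unknown correlation values

We now drop Assumption 1. Let $\mathcal U_p(d,\kappa)$ be the set of covariance matrices whose graph $G(\Sigma)$ has maximum degree at most $d$ and whose nonzero correlations have size at least $\kappa$. The variances and correlations are otherwise arbitrary.

We also allow parameters that are not local. Let $T_p$ be a function of graphs with $p$ vertices and maximum degree at most $d$. Call it *Lipschitz* if it is invariant under relabelling and changes by at most $L/p$ when an edge is deleted, with $L$ fixed. Examples are the number of components, the independence number and the maximum cut, each divided by $p$. With $e(G)$ the number of edges, put
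$$\Delta_p=\max\{|T_p(G)-T_p(G')|:e(G)=e(G')\}.$$
An oracle that is told only the sparsity has minimax error $\Delta_p/2$.

**Theorem 5** *Fix $d$ and let $T_p$ be Lipschitz. Suppose that $\kappa\le1/(8d)$, $n\kappa^2\to\infty$ and $n\kappa^2\le(\log p)/(13d)$. Then*
$$\inf_{\hat T}\sup_{\Sigma\in\mathcal U_p(d,\kappa)}E|\hat T-T_p\{G(\Sigma)\}|=\Delta_p/2+o(1).$$

The order $\kappa^{-2}\log p$ of this range cannot be enlarged, as the next theorem shows. For a connected graph $H$, let $u_H$ be $p^{-1}$ times the number of injective maps from $H$ to $G(\Sigma)$ that take edges to edges.

**Theorem 6** *Let $H$ be connected, with $k+1\ge3$ vertices and maximum degree at most $d$. Suppose $p\to\infty$ and $n\kappa^2/\log p\to\beta$.*

(i) *If $\beta>2-2/k$, then $u_H$ can be estimated with mean squared error tending to zero uniformly over $\mathcal U_p(d,\kappa)$.*

(ii) *If $H$ is a tree, $\kappa\to0$ and $\beta<(\sqrt2-k^{-1/2})^2$, this is impossible.*

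For $k\ge3$, the bound in (ii) exceeds the threshold in Table 1. Allowing some correlations to be stronger therefore makes the problem strictly harder. We have not determined the sharp constant over $\mathcal U_p(d,\kappa)$, where the values range over a continuum.

## 6 Appendix: Technical details

Constants $C$ may change from line to line and never depend on $n$, $p$, $\kappa$ or $\Sigma$. We write $[v]=\{1,\dots,v\}$.

**Lemma 1** (i) *If $\rho_{ij}=0$, then $P(|r_{ij}|\ge t)\le2e^{-nt^2/2}$.*

(ii) *For $0<u\le1$, we have $P(|r_{ij}-\rho_{ij}|\ge u)\le Ce^{-nu^2/C}$ with $C$ absolute.*

(iii) *If variable $i$ is uncorrelated with every variable in a set $V$ and $j\in V$, then $r_{ij}$ has its null distribution and is independent of $Y_V$.*

*Proof* In (iii), $Y_i/\|Y_i\|$ is uniform on the sphere and independent of $Y_V$. Part (i) is then the spherical cap bound; see Tkocz (2012). For (ii), scale to unit variances and write
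$$r_{ij}-\rho_{ij}=r_{ij}\{1-(s_{ii}s_{jj})^{1/2}\}+(s_{ij}-\rho_{ij}).$$
Now apply Bernstein's inequality to $s_{ii}$, $s_{jj}$ and $s_{ij}$. □

*Proof of Theorem 1* Lemma 1 gives $\alpha\le2e^{-nt^2/2}\le1/2$. Let $Z$ be the sum of $h(r_{ij})$ over ordered pairs with $\rho_{ij}=0$. For two such pairs $(i,j)$ and $(k,l)$, Lemma 1(iii) gives $Eh(r_{ij})h(r_{kl})=0$ whenever
$$\begin{pmatrix}\rho_{ik}&\rho_{il}\\ \rho_{jk}&\rho_{jl}\end{pmatrix}$$
has a zero row or column. Otherwise $\rho_{ik}\rho_{jl}\ne0$ or $\rho_{il}\rho_{jk}\ne0$, which holds for at most $2N^2$ quadruples. By the Cauchy–Schwarz inequality, each contributes at most $\alpha/(1-\alpha)$. Hence $EZ^2\le4\alpha N^2$. Moreover,
$$\hat N(t)-N=Z-\frac1{1-\alpha}\sum_{i\ne j:\,\rho_{ij}\ne0}\mathcal I(|r_{ij}|<t).$$
At most $N\pi(2t)$ terms of the last sum have $|\rho_{ij}|<2t$. Lemma 1(ii) with $u=t$ bounds the expectation of each remaining term. □

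Theorem 2 needs three further lemmas. The first controls the number of correlated summands in (3).

**Lemma 2** *Suppose $G(\Sigma)$ has maximum degree at most $d$, and let $H$ be a connected graph on $[v]$. Given a $v$-tuple $\mathbf i$, all but at most $C(v,d)$ tuples $\mathbf j$ satisfy one of the following.*

(a) *The variables in $\mathbf j$ are uncorrelated with those in $\mathbf i$.*

(b) *For some edge $\{a,b\}$ of $H$, the variable $j_a$ is uncorrelated with $j_b$ and with all of $\mathbf i$.*

*Proof* For all but a bounded number of tuples $\mathbf j$, some index of $\mathbf j$ is at graph distance more than $v$ from $\mathbf i$. Let $U$ be its component in the subgraph of $G(\Sigma)$ induced on $\mathbf i\cup\mathbf j$. Then $U$ does not meet $\mathbf i$. If $U$ contains all of $\mathbf j$, we have (a). Otherwise, since $H$ is connected, some edge has $j_a\in U$ and $j_b\notin U$, which gives (b). □

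**Lemma 3** *The function $Q_\kappa(\mu)$ is jointly continuous for $0\le\kappa\le1/(8d)$. It vanishes at the point mass $\delta_F$ and is positive elsewhere. For $\kappa>0$,*
$$\int f_F^2\prod_Kf_K^{-\mu_K}=\exp\{n\kappa^2Q_\kappa(\mu)\}.\tag{5}$$
*If $\mathcal E(\mu)=\{2-E_\mu c(K)\}\log p+n\kappa^2Q_\kappa(\mu)$, then*
$$\min_\mu\mathcal E(\mu)-C(1+\kappa\sqrt n)\le\log J_F\le\min_\mu\mathcal E(\mu).\tag{6}$$

*Proof* Write $\Theta_K=I-B_K$. Then $B_K=\kappa K+O(\kappa^2)$ and $\|B_K\|\le1/7$, so $2\Theta_F-E_\mu\Theta_K\succeq(4/7)I$. Gaussian integration gives (5).

Insert $\log\det(I-B)=-\operatorname{tr}B-\operatorname{tr}B^2/2+O(\|B\|^3)$ in the definition of $Q_\kappa$. The terms linear in the $B_K$ cancel, and uniformly in $\mu$,
$$Q_\kappa(\mu)=\tfrac14\{\operatorname{tr}(2F-E_\mu K)^2+E_\mu\operatorname{tr}K^2-2\operatorname{tr}F^2\}+O(\kappa)=Q_0(\mu)+O(\kappa).$$
This proves continuity. Positivity is clear for $\kappa=0$. For $\kappa>0$, Jensen's inequality in (5) gives $n\kappa^2Q_\kappa(\mu)\ge E_\mu\mathrm{KL}(P_F\|P_K)$, which is positive unless $\mu=\delta_F$.

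Now let $\mu$ minimize $\mathcal E$. Put $Z_K=c(K)\log p+\log f_K$ and $\bar Z=E_\mu Z_K$. Let $E^*$ denote expectation under the density proportional to $f_F^2e^{-\bar Z}$. By (5),
$$J_F=e^{\mathcal E(\mu)}E^*\Big(\sum_Ke^{Z_K-\bar Z}\Big)^{-1}.$$
The sum is at least one, which proves the upper bound in (6).

The derivative of $\mathcal E$ at $\mu$ in the direction $\delta_K-\mu$ is $-E^*(Z_K-\bar Z)$. Therefore $E^*(Z_K-\bar Z)\le0$ for every $K$. Under $E^*$, the $n$ observations are independent normal vectors with covariance at most $(7/4)I$. The variable $Z_K-\bar Z$ is a constant plus a sum of quadratic forms in these vectors, with matrices of norm $O(\kappa)$. Its variance is thus at most $Cn\kappa^2$, and so $E^*\max_K(Z_K-\bar Z)\le C\kappa\sqrt n$. Jensen's inequality gives
$$\log J_F\ge\mathcal E(\mu)-\log|\mathcal K_v|-C\kappa\sqrt n.\qquad\square$$

The third lemma drives both lower bounds. It says that a background of random blocks smooths any function of the unordered columns. Hiding data among independent background points is also the idea behind the privacy blanket of Balle et al. (2019).

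Call an element of $\bigsqcup_{u\le v}(\mathbb R^n)^u$ a *cluster*. Consider a Poisson process of clusters with finite intensity $\lambda$, and let $\eta$ be the multiset of all columns in its clusters. Let $\Psi$ be a bounded measurable function of finite multisets. Define $\tau_z\Psi(\eta)=\Psi(\eta+z)$, where $\eta+z$ adds the columns of $z$ to $\eta$. Theorem 1.1 of Last and Penrose (2011), applied to the process of clusters, states that
$$\operatorname{Var}\Psi(\eta)=\sum_{k\ge1}\frac1{k!}\int g_k^2\,d\lambda^{\otimes k},\qquad
g_k(z_1,\dots,z_k)=E\prod_{j=1}^k(\tau_{z_j}-1)\Psi(\eta).\tag{7}$$
For $y=(y_1,\dots,y_v)\in(\mathbb R^n)^v$, let $D_y=\prod_{a=1}^v(\tau_{y_a}-1)$.

**Lemma 4** *Let $K\in\mathcal K_v$ and $\theta>0$. Suppose $\lambda\ge\theta P_{K[S]}$ for every nonempty set $S$ contained in a component of $K$. Then $g(y)=ED_y\Psi(\eta)$ satisfies*
$$\int g^2\,dP_K\le4^vv!\,\theta^{-c(K)}\operatorname{Var}\Psi(\eta).$$

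*Proof* Let $V_1,\dots,V_k$ be the components of $K$. Since $\sum_{S\subseteq V_j}(-1)^{|V_j\setminus S|}=0$,
$$\prod_{a\in V_j}(\tau_{y_a}-1)=\sum_{\emptyset\ne S\subseteq V_j}(-1)^{|V_j\setminus S|}(\tau_{y_S}-1).$$
Multiplying over $j$ expresses $g(y)$ as a sum of at most $2^v$ terms $\pm g_k(y_{S_1},\dots,y_{S_k})$, with $\emptyset\ne S_j\subseteq V_j$. Under $P_K$, the clusters $y_{S_j}$ are independent and have laws $P_{K[S_j]}\le\lambda/\theta$. By (7), each term has squared $L^2(P_K)$ norm at most $k!\,\theta^{-k}\operatorname{Var}\Psi(\eta)$. The triangle inequality completes the proof. □

*Proof of Theorem 2, upper bound* It suffices to estimate each $t_F$ with risk at most $C/(1+J_F)$. The zero estimator does this when $J_F\le C$. Let $n_1\le C\kappa^{-2}$ be the total size of the batches. If $n\le n_1$, then (6), with $\mu$ concentrated at the zero pattern, gives $J_F\le Cp^{2-v}\le C$. We may therefore assume $n>n_1$ and use (3).

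The batches are independent, and $\kappa^{-1}s_{ij}^{abx}$ has mean $A_{ij}$ and variance at most $2$. The product in (3) thus has mean $\mathcal I(A[\mathbf i]=F)$ and bounded second moment. If $A[\mathbf i]=F$, the weight in front of it has mean $J_F^0/p^2$. Hence $\hat t_F$ is unbiased.

Apply Lemma 2 to the graph of $F$. In case (a), $\xi_{\mathbf i}$ and $\xi_{\mathbf j}$ are independent. In case (b), $F_{ab}\ne0$, so there is a batch for this pair with $x=0$. In that batch,
$$Es_{j_aj_b}=E(s_{j_aj_b}s_{i_ai_b})=0,$$
and therefore $E\xi_{\mathbf j}=E\xi_{\mathbf i}\xi_{\mathbf j}=0$. Each summand is thus correlated with at most $C$ others. Counting tuples by their pattern, we obtain
$$\operatorname{Var}\sum_{\mathbf i}\xi_{\mathbf i}\le C\sum_{\mathbf i}E\xi_{\mathbf i}^2\le C\sum_Kp^{c(K)}\int\Big(\frac{f_F^0}{W^0}\Big)^2f_K^0=\frac{CJ_F^0}{p^2}.$$
So $\operatorname{Var}\hat t_F\le C/J_F^0$.

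Finally, let $f_K^1$ be the density of the $n_1$ observations in the batches. Then $W\ge W^0\min_Kf_K^1$, and (5) gives
$$J_F\le J_F^0\sum_K\int\frac{(f_F^1)^2}{f_K^1}=J_F^0\sum_Ke^{n_1\kappa^2Q_\kappa(\delta_K)}\le CJ_F^0.\qquad\square$$

*Proof of Theorem 2, lower bound* Fix $F\in\mathcal F$, of order $v$. For $0\le s\le1$ and each pattern $K$ of order at most $v$, put
$$w_K(s)=2^v+s\sum_{\emptyset\ne S\subseteq[v]}(-1)^{v-|S|}\mathcal I(F[S]=K)\in[1,2^{v+1}],$$
where $S$ is listed in increasing order. Draw independent Poisson numbers of blocks of each type $K$, with means $\varepsilon pw_K(s)$. Choose the constant $\varepsilon>0$ so that the expected total order is at most $p/2$ for all $s$. By Chebyshev's inequality, the event $\Omega$ that the total order is at most $p$ has probability at least $1-C/p$. On $\Omega$, let $A\in\mathcal K_p$ be the direct sum of the blocks, padded with zeros.

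For a pattern $K$, let $\nu(K)=\sum_{F'\in\mathcal F}a_{F'}\#\{\mathbf i:K[\mathbf i]=F'\}$. Let $\tilde T$ be $p^{-1}$ times the sum of $\nu$ over the blocks. Each $F'$ is connected and has order at least two, so $\tilde T=T(A)$ on $\Omega$. Also $|E_s\tilde T|\le C$ and $\operatorname{Var}_s\tilde T\le C/p$. Furthermore,
$$E_1\tilde T-E_0\tilde T=\varepsilon\sum_{\emptyset\ne S\subseteq[v]}(-1)^{v-|S|}\nu(F[S])=\varepsilon a_F\operatorname{aut}(F)\ne0,\tag{8}$$
where $\operatorname{aut}(F)$ is the number of automorphisms of $F$. The second equality holds because every tuple that omits a vertex of $F$ cancels in the alternating sum.

Let $\hat T$ be an estimator with maximal risk $R$. Truncating it and averaging it over permutations of the columns does not increase $R$, so we may take it bounded and symmetric. For a multiset $z$ of at most $p$ columns, define
$$\Psi(z)=E\,\hat T\{z\text{ together with }p-|z|\text{ independent }N_n(0,I)\text{ columns}\},\tag{9}$$
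and put $\Psi(z)=0$ if $|z|>p$.

Give each block of type $K$ an independent cluster with law $P_K$. These clusters form a Poisson process with intensity $\varepsilon p\sum_Kw_K(s)P_K$. Let $\eta$ be the multiset of their columns. On $\Omega$, the variable $\Psi(\eta)$ is a conditional expectation of $\hat T$ for a sample with covariance $I+\kappa A$. Jensen's inequality gives
$$E_s\{\Psi(\eta)-\tilde T\}^2\le R+E_s\{\tilde T^2\mathcal I(\Omega^c)\}\le R+C/p.$$
With $\delta=(R+1/p)^{1/2}$, it follows that
$$|E_s\Psi(\eta)-E_s\tilde T|\le C\delta,\qquad\operatorname{Var}_s\Psi(\eta)\le C\delta^2.\tag{10}$$

The derivative of $E_s\Psi(\eta)$ with respect to a Poisson mean is the expected effect of adding one independent cluster of that type. If $y\sim P_F$, then $y_S\sim P_{F[S]}$. Writing $g^{(s)}(y)=E_sD_y\Psi(\eta)$, we therefore have
$$\frac d{ds}E_s\Psi(\eta)=\varepsilon p\int\sum_{\emptyset\ne S\subseteq[v]}(-1)^{v-|S|}E_s(\tau_{y_S}-1)\Psi(\eta)\,dP_F(y)=\varepsilon p\int g^{(s)}f_F.$$
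Apply Lemma 4 with $\theta=\varepsilon p$ to every $K\in\mathcal K_v$. By (10), this gives $\int(g^{(s)})^2W\le C\delta^2$. The Cauchy–Schwarz inequality then yields
$$\Big|\frac d{ds}E_s\Psi(\eta)\Big|\le C\delta J_F^{1/2}.$$
Integrating over $s$ and using (8) and (10), we get $1\le C\delta(1+J_F^{1/2})$. Hence $R\ge\{C(1+J_F)\}^{-1}-1/p$. Now choose $F$ with $J_F=J$. □

*Proof of Theorem 3* By Lemma 3, $\log J_F/\log p\to\gamma_F(\beta)$. Taking $\mu=\delta_F$ shows that $\gamma_F(\beta)\le1$. The set $\{\mu:E_\mu c(K)\ge2\}$ is compact and excludes $\delta_F$, so $Q_{\kappa_0}$ is bounded away from zero on it. Thus $\beta_F<\infty$.

If $\beta<\beta_F$, then $\gamma_F(\beta)<0$ by (4). If $\beta>\beta_F$, the expression minimized in (4) is positive for every $\mu$, so $\gamma_F(\beta)>0$ by compactness. Parts (i) and (ii) now follow from Theorem 2. Finally, a vector $\mu$ with $E_\mu c(K)>2$ exists exactly when $v\ge3$, which proves (iii). □

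*Proof of Theorem 4* Write $\ell$ as a convex combination, with positive coefficients, of indicators of spanning trees. Given $\mu$, let $x_e=\mu(K_e\ne F_e)$ for each edge $e$ of $F$. Since $F_e(F_e-K_e)\ge\mathcal I(K_e\ne F_e)$,
$$Q_0(\mu)\ge\frac12\sum_e(x_e+x_e^2).\tag{11}$$
Every spanning tree $\mathcal T$ of $F$ satisfies $c(K)-1\le\#\{e\in\mathcal T:K_e\ne F_e\}$. Averaging over $\mathcal T$ and $K$ gives
$$E_\mu c(K)-1\le\sum_e\ell_ex_e.\tag{12}$$
Hence $\gamma_F(\beta)\ge1-\sum_e\chi(\ell_e,\beta)$.

For the reverse inequality, let $x_e=\min\{1,(\ell_e/\beta-1/2)_+\}$, which attains $\chi(\ell_e,\beta)$. Let $U$ be uniform on $(0,1)$, and form $K$ from $F$ by erasing the edges with $x_e>U$. Then (11) is an equality. Since $x_e$ is nondecreasing in $\ell_e$, the retained edges form a set $\{e:\ell_e\le t\}$.

The minimality of $\|\ell\|$ implies $\sum_{e\in\mathcal T}\ell_e\ge\|\ell\|^2$ for every spanning tree. Averaging shows that equality holds for each tree in the convex combination. These trees are thus minimum spanning trees for the weights $\ell_e$. Such a tree contains a spanning forest of $\{e:\ell_e\le t\}$, since otherwise an edge exchange would lower its weight. It therefore has exactly $c(K)-1$ erased edges, and (12) is an equality too. This proves the formula for $\gamma_F$.

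If all $\ell_e$ are equal, their value is $(v-1)/m$. Then $\gamma_F(\beta)<0$ exactly when
$$m\beta<\max_{0<x\le1}\frac{2\{(v-1)x-1\}}{x+x^2}=\psi(v),$$
where the maximum is attained at $x=\min\{1,(\sqrt v-1)^{-1}\}$. The $\ell_e$ are equal for trees, and they are equal for edge-transitive graphs because $\ell$ is unique. For general $F$, use a single spanning tree in (12). This gives $\gamma_F(\beta)\ge1-(v-1)\chi(1,\beta)$, and so $\beta_F\le\psi(v)/(v-1)$. □

*Proof of Corollary 1* The average of $d_i(d_i-1)\cdots(d_i-j+1)$ is the sum of $t_K$ over those $K\in\mathcal K_{j+1}$ in which vertex $1$ is joined to all others. Expand $\phi$ in falling factorials. Only patterns of order at most $k+1$ appear, and the star with $k$ edges has a nonzero coefficient. Since $\psi(v)/(v-1)$ increases with $v$, Theorems 3 and 4 give the first claim. For the second, the polynomial interpolating the indicator of one point of $\{0,\dots,d\}$ has degree $d$. □

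*Proof of Theorem 5* We begin with the upper bound. Deleting edges from the graph with more edges shows that
$$|T_p(G)-T_p(G')|\le\Delta_p+L|e(G)-e(G')|/p.$$
Put $\hat e=\{\hat N(\kappa/2)-p\}/2$ and
$$T^+=\max_{G'}\{T_p(G')-L|e(G')-\hat e|/p\},\qquad T^-=\min_{G'}\{T_p(G')+L|e(G')-\hat e|/p\}.$$
Then $T^+-T^-\le\Delta_p$, and for the true graph $G$,
$$|(T^++T^-)/2-T_p(G)|\le\Delta_p/2+L|\hat e-e(G)|/p.$$
Since $N\le(d+1)p$, Theorem 1 shows that the last term has expectation $o(1)$.

For the lower bound, take two graphs attaining $\Delta_p$, and note that $\Delta_p\le Ld$. Fix $\varepsilon\in(0,1/2)$ and let $q=p-\lceil\varepsilon p\rceil$. Delete all edges not contained in $[q]$, and then delete further edges from one graph to equalize the edge counts. Each graph loses at most $d\lceil\varepsilon p\rceil$ edges. Call the resulting graphs $G_0$ and $G_1$.

For a graph $H$, let $E_H$ refer to the covariance matrix with unit diagonal and entries $\kappa$ on the edges of $H$. We show that
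$$E_{G_0}\Phi-E_{G_1}\Phi\to0\tag{13}$$
uniformly over symmetric functions $\Phi$ of the columns with $|\Phi|\le1$. The randomly relabelled samples then have total variation distance $o(1)$. Le Cam's two-point bound gives a minimax risk of at least $\Delta_p/2-Ld\varepsilon-o(1)$, and $\varepsilon$ is arbitrary.

Define $\Psi$ by (9) with $\Phi$ in place of $\hat T$. Let $\eta$ be a Poisson process of single columns with intensity $(\varepsilon p/2)N_n(0,I)$, independent of the data. For a graph $H$ with all edges in $[q]$, we have $E_H\Phi=E_H\Psi(\eta+Y_{[q]})+O(1/p)$. We compare the latter expectations by Lindeberg's replacement method.

Pass from $G_0$ to $G_1$ in at most $dp/2$ steps, each replacing an edge of $G_0\setminus G_1$ by an edge of $G_1\setminus G_0$. All intermediate graphs have maximum degree at most $2d$, so their covariance matrices are at least $(3/4)I$. Consider one step, from $H$ to $H'$, in which $e$ is replaced by $e'$. Let $B$ consist of the endpoints of $e$ and $e'$ and their neighbours in $H\cup H'$, and let $V=[q]\setminus B$. Then $|B|\le C$ and
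$$\Psi(\eta+Y_{[q]})=\sum_{S\subseteq B}D_{Y_S}\Psi(\eta+Y_V).\tag{14}$$

If $|S|\le2$ and $S\ne e,e'$, then $(Y_S,Y_V)$ has the same law under $H$ and $H'$. If $S=e$ or $S=e'$, then $Y_S$ is independent of $Y_V$ under both graphs, and the step interchanges the laws of $Y_e$ and $Y_{e'}$. Thus the total expectation of the terms with $|S|\le2$ does not change.

A term with $|S|\ge3$ is a signed sum of at most $C$ terms $D_{Y_{S_0}}\Psi(\eta+Y_U)$, where $|S_0|=3$ and $U$ is disjoint from $S_0$. Put $g_z(y)=ED_y\Psi(\eta+z)$. Lemma 4, with the zero pattern of order three, gives $\int g_z^2\,dP_0\le Cp^{-3}$ for every fixed multiset $z$.

Let $\Gamma_1$ be the covariance matrix of the variables in $S_0\cup U$ under $H$ or $H'$. Obtain $\Gamma_0$ from it by deleting the at most $6d$ edges that meet $S_0$. The matrix $M=\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$ satisfies $\|M\|\le1/3$ and $\operatorname{tr}M^2\le(16/9)\,12d\kappa^2$. The likelihood ratio of $\Gamma_1$ to $\Gamma_0$ therefore has second moment
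$$\det(I-M^2)^{-n/2}\le\exp\{(9/16)\,n\operatorname{tr}M^2\}\le e^{12dn\kappa^2}\le p^{12/13}$$
under $\Gamma_0$. The Cauchy–Schwarz inequality gives $|Eg_{Y_U}(Y_{S_0})|\le Cp^{-3/2+6/13}$. Summing over the terms of (14) and over all steps bounds the difference in (13) by $Cp^{-1/26}$. □

*Proof of Theorem 6* (i) Choose $\delta\in(0,1)$ with $(1-\delta)^3\beta>2-2/k$. Give each edge $\{a,b\}$ of $H$ a separate batch of $\lfloor\delta n/e(H)\rfloor$ observations, with sample correlations $r^{ab}_{ij}$. Let $r^0_{ij}$ use the remaining observations. With $h$ as in (1) for this batch size and $t=\kappa/2$, define
$$\hat u_H=\frac1p\sum_{\mathbf i}\zeta_{\mathbf i},\qquad\zeta_{\mathbf i}=\prod_{\{a,b\}\in H}h(r^{ab}_{i_ai_b})\,\mathcal I\{|r^0_{i_ai_b}|\ge(1-\delta)\kappa\}.$$
If $\mathbf i$ maps some edge of $H$ to a non-edge, then $E\zeta_{\mathbf i}=0$. There are at most $pd^k$ other tuples, and for them Lemma 1 gives $E\zeta_{\mathbf i}=1-o(1)$ uniformly. So the bias tends to zero. By Lemmas 2 and 1(iii), each $\zeta_{\mathbf i}$ is correlated with at most $C$ others.

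Suppose the graph induced on $\mathbf i$ has $j$ components. Choose $j-1$ edges of $H$ that join these components into a tree. Apply Lemma 1(iii) to a leaf component, remove it, and repeat. Since $|h|\le1$ for large $p$, this gives $E\zeta_{\mathbf i}^2\le\alpha_0^{j-1}$, where $\alpha_0=2\exp\{-(1-\delta)^3n\kappa^2/2\}$. Hence
$$\operatorname{Var}\hat u_H\le C\sum_{j=1}^{k+1}p^{j-2}\alpha_0^{j-1}\le C(p^{-1}+p^{k-1}\alpha_0^k)\to0.$$

(ii) Put $x=(2/k)^{1/2}$ and $\mathcal A=\{0,1/2,1/(2-x)\}$. For small $\kappa$, the matrices $I+2\kappa A$ with $A\in\mathcal K_p$ belong to $\mathcal U_p(d,\kappa)$. On them, $u_H$ is a local statistic. It has a positive coefficient at the pattern $F$ with entries $1/2$ on the edges of $H$.

Let $K$ vanish off the edges of $H$. On each edge independently, let it equal $0$ with probability $x$ and $1/(2-x)$ otherwise. For this $\mu$,
$$E_\mu c(K)=1+kx,\qquad Q_0(\mu)=\frac{kx}{4(2-x)}.$$
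Therefore $\beta_F\ge4(kx-1)(2-x)/(kx)=4(\sqrt2-k^{-1/2})^2$. Since $n(2\kappa)^2/\log p\to4\beta$, the claim follows from Theorem 3(i). □

## References

Bai, Z., Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131, 528–552.

Balle, B., Bell, J., Gascón, A., Nissim, K. (2019). The privacy blanket of the shuffle model. In *Advances in Cryptology – CRYPTO 2019*. Springer.

Cai, T., Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *Journal of the American Statistical Association*, 106, 672–684.

Chang, J., Kolaczyk, E. D., Yao, Q. (2022). Estimation of subgraph densities in noisy networks. *Journal of the American Statistical Association*, 117, 361–374.

Das, N., Dickhaus, T. (2026). Estimation of the complexity of a network under a Gaussian graphical model. arXiv:2602.21969.

Donoho, D., Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 962–994.

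Fan, J., Rigollet, P., Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics*, 43, 2706–2737.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5, 186–196.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 47–69.

Jiang, B. (2013). Covariance selection by thresholding the sample correlation matrix. *Statistics and Probability Letters*, 83, 2492–2498.

Jiang, B. (2015). An empirical estimator for the sparsity of a large covariance matrix under multivariate normal assumptions. *Annals of the Institute of Statistical Mathematics*, 67, 211–227.

Jiang, B., Loh, W. L. (2012). On the sparsity of signals in a random sample. *Biometrika*, 99, 915–928.

Jiao, S., Wu, Y., Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

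Klusowski, J. M., Wu, Y. (2018). Counting motifs with graph sampling. In *Proceedings of the 31st Conference on Learning Theory*.

Last, G., Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150, 663–690.

Neykov, M., Lu, J., Liu, H. (2019). Combinatorial inference for graphical models. *Annals of Statistics*, 47, 795–827.

Schweder, T., Spjøtvoll, E. (1982). Plots of P-values to evaluate many tests simultaneously. *Biometrika*, 69, 493–502.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F., Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society, Series B*, 64, 479–498.

Tkocz, T. (2012). An upper bound for spherical caps. *American Mathematical Monthly*, 119, 606–607.
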